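# Characterization of the Long-Run Behavior of Sum-Product Decoding of High-Rate Regular LDPC Codes by a Unimodal Map

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The sufficient condition of Mooij and Kappen certifies convergence of sum-product decoding only on trees. We determine what the decoder actually does on a random $(k+1,d)$-regular LDPC code over the binary symmetric channel with crossover probability $p=A/d$. Here $k\ge2$ is fixed and $d$ is a constant that is large in terms of $k$ and $A$, so the noise is above the Shannon limit. With probability at least $1-d^{-2}-o(1)$ as the length grows, the median message follows an explicit unimodal map $F$, up to a small error per step, for all time. If $4kA<e^{4A}-1$, all messages converge. If $4kA>e^{4A}-1$, then for almost every $p$ they do not. For an open dense set of $A$ in the second range, and almost every $p$, they converge to a limit cycle whose period is that of the attracting cycle of $F$. Every even period occurs. For small $A$ the decoder is chaotic, in the sense that suitable constant initial messages realize every binary itinerary.

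**key words:** convergence of the sum-product algorithm, sum-product decoding, LDPC codes, limit cycle, unimodal map

## 1. Introduction

The sum-product algorithm is the standard decoder for LDPC codes, but on a graph with cycles its messages need not settle. Mooij and Kappen [11] proved convergence when a certain nonnegative matrix has spectral radius less than one. Shibuya [15] showed that for decoding this is a zero-one matrix, and that the condition holds only on trees. The criterion therefore leaves open when the decoder converges on an LDPC code, and what it does otherwise.

For variable degree two, convergence was proved by Pfister and Vontobel [12]. For larger degrees, density evolution describes any fixed number of iterations, and it converges at every noise level [13]. Korada and Urbanke [7] showed, under additional conditions, that success below the threshold persists when the number of iterations is unbounded. On the other hand, limit cycles and chaos of iterative decoders have been constructed on special graphs [10] and observed numerically [1], [6]. Caltagirone et al. [3] traced the non-convergence of approximate message passing to an instability that breaks the symmetry of Bayesian messages. The instability below is of the same kind.

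In this paper, we treat typical codes and typical noise in the high-rate regime $p=A/d$. We show that the decoder, including its Jacobian, reduces to a one-dimensional map uniformly in the code length and the number of iterations. This gives the sharp threshold for convergence. Beyond the threshold, it identifies the period of the limit cycle for an open dense set of $A$, and it gives chaotic orbits for small $A$. We know of no earlier result that determines the limit of the individual messages on a typical instance with variable degree at least three on which decoding fails.

The results have three restrictions. The check degree must be very large. The noise is above the Shannon limit, so the subject is the convergence of the algorithm and not its decoding threshold. The statements on non-convergence and on limit cycles exclude a null set of $p$.

This paper is organized as follows. Section 2 introduces the decoder and the map, and states the main theorem. Section 3 proves the reduction. Section 4 applies it to prove the main theorem, and Sect. 5 concludes.

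## 2. Sum-Product Decoding and the Main Theorem

### 2.1 Sum-Product Decoding

Fix $k\ge2$ and $g\ge2$. Let $G$ be uniformly distributed on the Tanner graphs of girth at least $2g$ with $n$ variables of degree $k+1$ and $m=(k+1)n/d$ checks of degree $d$. For $g=2$ these are all simple regular Tanner graphs. An event holds *typically* if its probability, over $G$ and the noise, is at least $1-d^{-g}-o(1)$ as $n\to\infty$.

Let $z_i=-1$ if bit $i$ is flipped by the channel, and $z_i=1$ otherwise. Put $\sigma_\mu=\prod_{i\in\partial\mu}z_i$ and $L=\log\frac{1-p}{p}$. We measure log-likelihood ratios relative to the received word, and write the message from check $\mu$ to variable $i$ as $\sigma_\mu u_{\mu\to i}$. The parallel decoder is $u^0=0$, $u^{t+1}=\Phi(u^t)$, where

$$
\Phi(u)_{\mu\to i}=2\operatorname{artanh}\prod_{j\in\partial\mu\setminus i}\tanh\frac{x_{j\to\mu}}2,\qquad
x_{j\to\mu}=L+\sum_{\nu\in\partial j\setminus\mu}\sigma_\nu u_{\nu\to j}. \tag{1}
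$$

There is no clipping, damping or stopping rule. The $D=k(d-1)$ edges $\nu\to j$ in Eq. (1) are the *predecessors* of $\mu\to i$. We write $\mathbf 1$ for the all-one vector, and $\sigma$ for the vector with entry $\sigma_\mu$ at $\mu\to i$. Replacing $L$ by $L+\xi$ replaces $\Phi(u)$ by $\Phi(u+\xi\sigma/k)$.

### 2.2 The Map $F$

For $A=pd$, define

$$
w(v)=\cosh v-e^{-2A}\sinh v,\qquad F(v)=F_A(v)=\log\coth\big(Aw(v)^k\big),\qquad v_*=\log\coth A .
$$

We have $w(0)=w(v_*)=1$, with $w<1$ on $(0,v_*)$ and $w>1$ on $(v_*,\infty)$. Hence $F$ fixes $v_*$ and sends each of these two intervals into the other. Moreover,

$$
F'(v_*)=-\lambda,\qquad \lambda=\frac{4kA}{e^{4A}-1}.
$$

Let $A_c$ be the solution of $\lambda=1$, so that $\lambda>1$ exactly when $A<A_c$. For variable degrees 3 and 4, $A_c\approx0.314$ and $0.476$. A cycle is *attracting* if its multiplier has modulus less than one.

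We use the following facts about interval maps.

* **(D1)** For a map with negative Schwarzian derivative, the immediate basin of a non-repelling cycle contains a critical point or an endpoint (Singer). For a $C^2$ map, a compact invariant set without critical points or non-repelling cycles is uniformly expanding, and it has measure zero (Mañé). See [4, Chs. II, III].
* **(D2)** Consider an analytic one-parameter family of analytic unimodal maps with negative Schwarzian derivative and a nondegenerate critical point. If two members are combinatorially inequivalent, then the members with an attracting cycle are dense [8].
* **(D3)** If a continuous interval map $F$ has a cycle whose period is not a power of two, then there are $\tau$ and disjoint closed intervals $V_0,V_1$ such that both $F^\tau(V_0)$ and $F^\tau(V_1)$ contain $V_0\cup V_1$ in their interior [14].

**Proposition 1:**

1. The set of $A$ for which $F_A$ has an attracting cycle is open and dense in $(0,A_c)$. The periods that occur there are exactly the positive even integers.
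2. For such $A$, the complement of the basin in a compact invariant interval is uniformly expanding and has measure zero.
3. For all small $A$, $F_A$ has a cycle of period 6.

(proof) Put $\hat v=v_*/2$. Then $w(v)=\sqrt{1-e^{-4A}}\cosh(v-\hat v)$. Up to affine maps, $F$ is the composition of $\log\cosh$ and $\phi(y)=\log\coth e^y$. The first has negative Schwarzian derivative by direct calculation. So does the second, because $(\log|\phi'|)'=1-2e^y\coth(2e^y)$ is decreasing.

Thus $R=F\circ F$ is an analytic unimodal map of $[0,v_*]$ with negative Schwarzian derivative. It has a nondegenerate minimum at $\hat v$, and $R(0)=R(v_*)=v_*$. For $A<A_c$ its endpoints lie in no attracting basin, so (D1) gives part 2. Every cycle of $F$ other than $v_*$ alternates around $v_*$ and has even period.

Let $h_j(A)=R^j(\hat v)-\hat v$. For large $A$ the map $F$ is a contraction, so $h_1>0$. As $A\to0$ we have $Aw(F(\hat v))^k\ge cA^{1-k^2/2}\to\infty$. Hence $R(\hat v)\to0$, while $\hat v\to\infty$. Since $|F'|\le k$, it follows that $h_1<0$ and $h_j>0$ for small $A$, for each fixed $j\ge2$.

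Let $A_j$ be the least zero of $h_j$. Just below $A_1$ we have $h_2=h_1+O(h_1^2)<0$, so $A_2$ exists and $A_2<A_1$. For $j\ge2$ we have $h_{j+1}(A_j)=h_1(A_j)<0$, so $A_{j+1}<A_j$. Thus at $A_j$ the critical point has period exactly $2j$ under $F$. Also $A_j<A_c$, because for $\lambda\le1$ the critical orbit converges to $v_*$ by (D1). Openness is clear, and density follows from (D2) applied to $R$.

For small $A$, choose $a\in(\hat v,v_*)$ with $R(a)=\hat v$. Then $h_1<0<h_2,h_3$ gives $R^3(a)\ge a>R(a)>R^2(a)$. Hence $R$ has a cycle of period 3 [9]. ∎

### 2.3 Main Theorem

**Theorem 1:** Fix $k\ge2$ and $A_0>0$. There are a neighborhood $J$ of $A_0$ and constants $d_0,C,c>0$ such that the following hold for all $d\ge d_0$ and $g\ge2$.

1. Let $A_0>A_c$. For every $p\in J/d$, typically there is a fixed point $u^\infty$ of $\Phi$ with $\|u^t-u^\infty\|_\infty\le n^Ce^{-ct}$ for all $t$.
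2. Let $A_0<A_c$. For almost every $p\in J/d$, typically the decoder does not converge. For $t\ge C\log n$, the values $u^t_{\mu\to i}$ at all but a fraction $1/d$ of the checks lie alternately above $v_*+c$ and below $v_*-c$.
3. Let $A_0<A_c$, and suppose that $F_{A_0}$ has an attracting cycle of period $N$. For almost every $p\in J/d$, typically there is an orbit $\tilde u^t$ of $\Phi$ of minimal period $N$ with $\|u^t-\tilde u^t\|_\infty\le n^Ce^{-ct}$ for all $t$.
4. Suppose that $F_{A_0}$ has a cycle whose period is not a power of two, and take $\tau,V_0,V_1$ as in (D3). For every $p\in J/d$, typically the following holds. For every binary sequence $(\omega_s)_{s\ge0}$ there is a constant $v$ such that, when the decoder is started from $u^1=v\mathbf 1$, the median entry of $u^{1+s\tau}$ lies in $V_{\omega_s}$ for all $s$.

By Proposition 1, part 3 applies to an open dense set of $A_0<A_c$ and yields every even period. Part 4 applies to all small $A_0$. On these graphs the matrix of [11], [15] has spectral radius $k(d-1)$, whatever the value of $A$.

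## 3. Reduction of the Decoder to $F$

The decoder runs far longer than its neighborhoods remain trees. We show that its state nevertheless stays uniformly close to one of a small family of local functions of the noise. The family is built by correcting one scalar per iteration, in the spirit of determining modes for dissipative equations [5].

Fix a compact interval $J\subset(0,\infty)$. Fix a compact interval $I\subset(0,\infty)$ whose interior contains $F_A([0,\max I])$ for all $A\in J$. The constants $C,c$ and those in $O(\cdot)$ depend only on $k$ and $J$, while $C_d$ may also depend on $d$ and $g$. We take first $d$ and then $n$ large. Put

$$
\gamma=10^{-3},\quad q=4000,\quad \epsilon=\frac1{20q},\quad \theta=d^{-1/3},\quad \eta=d^{-1/8},\quad K=d^{1/12},
$$

$$
\Lambda=\log d,\qquad T=\lfloor\gamma\log n/\log d\rfloor,\qquad \rho=d^{1/24}\theta^{T+1}.
$$

Note that $n^{1/q}\rho\to0$ and $k^Tn^{-1/2}=o(\rho)$. An absolute constant $Q\ge100q$ is chosen in Lemma 4.

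### 3.1 Preliminary Observation

For an edge $e=\mu\to i$, put

$$
r_j=\exp\Big(-\sum_{\nu\in\partial j\setminus\mu}\sigma_\nu u_{\nu\to j}\Big),\qquad s=\frac1d\sum_{j\in\partial\mu\setminus i}r_j .
$$

We call the $k$ values $u_{\nu\to j}$ the *inputs* of $j$. Let $U_0=\max I+1$.

**Lemma 1:** There is a constant $U\ge U_0+1$ for which the following hold.

1. $\sum_f|\partial\Phi_e/\partial u_f|\le k$, and $|\Phi_e|\le|x_{j\to\mu}|$ for all $j\in\partial\mu\setminus i$.
2. If at least $d/2$ of the variables $j$ have all inputs bounded by $U_0$, then $|\Phi_e|\le U-1$.
3. If $|u_f|\le U$ for all predecessors $f$, then

$$
\Phi_e=\log\coth(As)+O(1/d),\qquad
\frac{\partial\Phi_e}{\partial u_{\nu\to j}}=\frac{2A\,\sigma_\nu r_j}{d\sinh(2As)}+O(d^{-2}).
$$

(proof) Write $|\tanh(x_{j\to\mu}/2)|=e^{-y_j}$. Then $|\partial\Phi_e/\partial x_{j\to\mu}|=\sinh y_j/\sinh\sum_l y_l$. These numbers sum to at most one, since $\sinh$ is superadditive. The case of a zero message follows by continuity. This proves the first assertion of part 1, and the second is immediate from Eq. (1).

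If the inputs of $j$ are bounded, then $x_{j\to\mu}>0$ and $y_j=2Ar_j/d+O(d^{-2})$. Parts 2 and 3 follow. ∎

### 3.2 The Computation Tree

Consider the infinite computation tree below $\mu\to i$, with independent noise on its variables other than $i$. Let $X$ be a function of this noise. We define $\Phi X$ by placing a copy $X_f$ of $X$ on each predecessor $f$ and applying Eq. (1). The copies are independent. For $f=\nu\to j$ we have $\sigma_\nu=z_j\chi_f$, where $\chi_f$ is a product of $d-1$ noise signs and $\mathbb E\chi_f=e^{-2A}+O(1/d)$.

Write $\|\cdot\|_Q$ for the $L^Q$ norm. Call $X$ *flat* if

$$
\mathbb EX\in I,\qquad \|X-\mathbb EX\|_Q\le\theta,\qquad \Pr(|X|>U)\le e^{-\sqrt d}.
$$

**Lemma 2:** Let $X,Y$ be flat. Put $\delta=X-Y$, $\delta'=\Phi X-\Phi Y$, and

$$
S=\{\max(|X|,|Y|)>U\},\qquad S'=\{\max(|\Phi X|,|\Phi Y|)>U-1\}.
$$

1. $\Pr(S')\le e^{-cd}$ and $\|\delta'1_{S'}\|_Q\le d^{-2}\|\delta\|_Q$.
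2. $\mathbb E\Phi X=F(\mathbb EX)+O(\theta)$ and $\|\Phi X-\mathbb E\Phi X\|_Q\le Cd^{-1/2}$. In particular, $\Phi X+h$ is flat for $|h|\le K\theta$.
3. There is a number $h$ with $|h|\le C\|\delta\|_Q$ and
$$\|\delta'-h\|_Q\le Cd^{-1/2}\|\delta\|_Q+Cd^{1/Q}\|\delta1_S\|_Q.$$

(proof) (1) Independently for each $j$, all $X$- and $Y$-inputs of $j$ are bounded by $U_0$ with probability at least $1-2k\theta^Q$. By Lemma 1(2) and Hoeffding's inequality, $S'$ has probability at most $e^{-cd}$, even conditionally on the subtree of any one variable. Since $|\delta'|\le k\max_f|\delta_f|$, we get $\mathbb E|\delta'|^Q1_{S'}\le k^QDe^{-cd}\,\mathbb E|\delta|^Q$.

(2) Let $E$ be the event that $S$ occurs at no predecessor, so $\Pr(E^c)\le2De^{-\sqrt d}$. Let $\tilde r_j$ be $r_j$ times the indicator that $S$ occurs at no input of $j$. Put $\tilde s=d^{-1}\sum_j\tilde r_j$. The $\tilde r_j$ are bounded and i.i.d., so

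$$
\|\tilde s-\mathbb E\tilde s\|_Q\le Cd^{-1/2},\qquad \mathbb E\tilde s=w(\mathbb EX)^k+O(\theta).
$$

On $E$, apply Lemma 1(3). If $S$ occurs at $f$, bound $|\Phi X|$ by $|x_{j\to\mu}|$ for a variable $j$ whose subtree does not contain $f$. This gives $\mathbb E|\Phi X|^Q1_{E^c}\le2De^{-\sqrt d}(L+C)^Q$, which is negligible.

(3) Differentiate along the segment from $Y$ to $X$. On $E$ the derivative is

$$
\frac{2A}{\sinh(2A\tilde s)}\cdot\frac1d\sum_j\zeta_j+O\Big(d^{-2}\sum_f|\delta_f|\Big),\qquad
\zeta_j=\tilde r_j\sum_{\nu\in\partial j\setminus\mu}\sigma_\nu\delta_{\nu\to j}.
$$

The $\zeta_j$ are i.i.d. with $\|\zeta_j\|_Q\le C\|\delta\|_Q$. By the Marcinkiewicz–Zygmund inequality, replacing $\tilde s$ and $d^{-1}\sum_j\zeta_j$ by their means costs $Cd^{-1/2}\|\delta\|_Q$ on $E$. Let $h$ be the integral of the resulting constant along the segment. Off $E$, independence gives

$$
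\mathbb E|\delta'|^Q1_{E^c}\le k^QD\big(\mathbb E|\delta|^Q1_S+2De^{-\sqrt d}\,\mathbb E|\delta|^Q\big).
$$

Adding the two estimates proves part 3. ∎

Call $X_0,\dots,X_l$ *admissible* if $X_0\in I$ is a constant and

$$
X_j=\Phi X_{j-1}+h_j,\qquad h_j\in\theta^{j+1}\mathbb Z,\qquad |h_j|\le K\theta^j .
$$

All terms are flat. Let $\mathcal F_l$ be the family of these $X_l$, each identified with its data $(X_0,h_1,\dots,h_l)$. Let $\mathcal F_l^\circ$ be the subfamily with $X_0\in d^{-l-1}\mathbb Z$. Then $|\mathcal F_l^\circ|\le d^{2l+2}$. By Lemma 1(1), rounding $X_0$ to this grid changes $X_l$ by at most $k^ld^{-l-1}$ pointwise.

**Lemma 3:**

1. For every admissible $X_0,\dots,X_{l+1}$ there is an admissible *companion* $Y_0,\dots,Y_l$ with $\|X_{j+1}-Y_j\|_Q\le\theta^{j+1}$ for all $j$.
2. The variable $Z=\sup_l\sup_{X\in\mathcal F_l}|X-\mathbb EX|$ satisfies $\Pr(Z>\eta)\le d^{-Q/8}$.

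(proof) (1) Put $\delta_j=X_{j+1}-Y_j$, and let $S_j$ be the event $S$ for this pair. We prove by induction that $\|\delta_j\|_Q\le\theta^{j+1}$ and $\|\delta_j1_{S_j}\|_Q\le\theta^{j+1}/d$. For $j=0$ take $Y_0=\mathbb EX_1$; then $S_0$ is empty.

Given $Y_j$, take $h$ from Lemma 2(3). Let $h'$ be the point of $\theta^{j+2}\mathbb Z$ nearest to $h+h_{j+2}$, and put $Y_{j+1}=\Phi Y_j+h'$. Then $|h'|\le C\theta^{j+1}+(K+1)\theta^{j+2}\le K\theta^{j+1}$, and

$$
\|\delta_{j+1}\|_Q\le C(d^{-1/2}+d^{1/Q-1})\theta^{j+1}+\theta^{j+2}/2\le\theta^{j+2}.
$$

Since $S_{j+1}\subset S'$, Lemma 2(1) gives the second bound.

(2) Round each member of $\mathcal F_{l+1}$ to $\mathcal F^\circ_{l+1}$, and compare the result with its companion in $\mathcal F_l$. The $L^Q$ norm of a maximum of $M$ variables is at most $M^{1/Q}$ times their largest norm. Therefore

$$
\|Z\|_Q\le\sum_{l\ge0}\big(2k^{l+1}d^{-l-2}+2d^{(2l+4)/Q}\theta^{l+1}\big)\le d^{-1/4}.
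$$

Markov's inequality finishes the proof. ∎

### 3.3 Exceptional Edges of the Finite Graph

For a function $\varphi$ on the checks, let $\bar\varphi$ be its average and $|\varphi|_r$ its $\ell^r$ norm under the uniform probability measure. Define

$$
(B\varphi)_\mu=\frac1{kd}\sum_{j\in\partial\mu}\sum_{\nu\in\partial j\setminus\mu}\varphi_\nu .
$$

In the configuration model, the numbers of cycles of length $2l$ are asymptotically independent Poisson variables with means $D^l/2l$ [16]. So the girth condition has probability bounded away from zero. The following hold with probability $1-o(1)$.

* **(G1)** Every ball of radius $10T$ contains at most one cycle, and at most $n^{1/2}$ such balls contain one.
* **(G2)** $|B\varphi-\bar\varphi|_q\le Cd^{-1/q}|\varphi|_q$ for all $\varphi$.
* **(G3)** For all $\varphi_0,\dots,\varphi_k$ with values in $[-1,1]$, the average of $\prod_s\varphi_s(\mu_s)$ over variables $j$ and orderings $(\mu_0,\dots,\mu_k)$ of $\partial j$ is $\prod_s\bar\varphi_s+O(d^{-1/2})$.
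* **(G4)** $\bar\sigma=e^{-2A}+O(1/d)$.

Property (G1) follows from [2, Lemma 5] and Markov's inequality. By [2, Theorem 4], all $m-1$ nontrivial singular values of the parity-check matrix lie within $\sqrt k+o(1)$ of $\sqrt{d-1}$. This bounds the $\ell^2$ norm of $\varphi\mapsto B\varphi-\bar\varphi$ by $Cd^{-1/2}$, and interpolation with $\ell^\infty$ gives (G2). For (G3) it suffices, by multilinearity, to consider the $2^{(k+1)m}$ choices of signs. Azuma's inequality bounds the probability of a deviation $y$ by $2e^{-cny^2}$, and a union bound applies. Property (G4) follows from Chebyshev's inequality.

Chebyshev's inequality also gives the following, since a ball of radius $20T+2$ has at most $C_dn^{1/50}$ nodes.

**(Av)** Suppose that each $y_e$ depends only on the noise within distance $10T$ of $e$, and that $\mathbb Ey_e^2\le n^{1/10}$. Then the average of the $y_e$ is within $n^{-1/10}$ of its mean, except with probability $n^{-1/2}$.

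For $X\in\mathcal F_l$, let $X^G$ be the vector obtained by running the same recursion on $G$. Call an edge $e$ *calm* if $|X^G_e-\mathbb EX|\le2\eta$ for all $X\in\mathcal F_l$ and all $l\le T+1$. Call it *good* if it and all its predecessors are calm, and *bad* otherwise.

A *walk of $l$ steps* is a sequence $e_0,\dots,e_l$ in which each edge is a predecessor of the next. Put $\kappa(e)=d$ for bad $e$ and $\kappa(e)=d^{-1/(2q)}$ for good $e$, and define

$$
W_f=\sup\ \kappa(e_1)\cdots\kappa(e_l),
$$

where the supremum is over all walks with $e_0=f$ and $l\ge0$. Thus

$$
W_f\ge1,\qquad W_e\le W_f/\kappa(e)\quad\text{whenever $f$ is a predecessor of $e$}. \tag{2}
$$

Put $W_\mu=\max_iW_{\mu\to i}$. Let $\mathcal B$ be the set of checks $\mu$ that have a bad edge or satisfy $W_\mu>1$.

**Lemma 4:** Typically, in every walk of $l\le T$ steps at most $4\epsilon T$ of $e_1,\dots,e_l$ are bad, and

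$$
\frac1m\sum_{\mu\in\mathcal B}W_\mu^{2q}\le\frac1d. \tag{3}
$$

(proof) Fix $G$ satisfying (G1). Let $l\le T$. Consider at most $l$ consecutive edges of a walk that run along a path, or once around a cycle. We claim that

$$
\Pr(\text{at least $\epsilon l$ of them are bad})\le d^{-3ql}. \tag{4}
$$

Work in the ball of radius $10T$ around the first node. Let $H$ be the union of the given path or cycle, the cycle of the ball if there is one, and a shortest path joining the two. Then $H$ has maximum degree at most 4, and the rest of the ball consists of disjoint trees hanging from $H$. In the following, $Z$ is restricted to sequences of length at most $T+1$. We only consider nodes of $H$ within distance 4 of the given edges.

Call a variable of $H$ *normal* if $Z\le\eta$ on every edge entering it from outside $H$. At a check of $H$, complete the hanging trees to a computation tree by adding at most three fresh independent subtrees. Call the check *normal* if $Z\le\eta$ at the root of this tree and at all its predecessors. These events are independent. By Lemma 3, each fails with probability at most $d^{2-Q/8}$.

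By Lemma 1(2), a normal check sends values bounded by $U$ along the edges of $H$, whatever it receives from $H$. Suppose that all nodes of $H$ within distance 2 of a check $\mu$ are normal. Then all predecessors of an edge $\mu\to i$ of $H$ carry values bounded by $U$. By Lemma 1(3), the value on $\mu\to i$ differs by $O(1/d)$ from the value in the completed tree. So this edge is calm. If all nodes of $H$ within distance 4 are normal, it follows that the edge is good.

Hence $\epsilon l$ bad edges require at least $\epsilon l/C_1$ abnormal nodes among at most $C_1l$ nodes, where $C_1$ is absolute. This has probability at most $2^{C_1l}d^{(2-Q/8)\epsilon l/C_1}$. Choosing $Q$ large gives Eq. (4).

Apply Eq. (4) with $l=T$ and take a union bound over the at most $C_dTnD^T$ paths. With probability $1-o(1)$, no path with at most $T$ edges of a walk has $\epsilon T$ bad ones.

Next consider cycles of length $2l$ with $g\le l\le T$. Their expected number is at most $C_dD^l$, and it tends to $D^l/2l$ for fixed $l$. By Eq. (4) and dominated convergence, typically each such cycle has fewer than $\epsilon l$ bad edges in each direction. By (G1), a walk of at most $T$ steps splits into three paths and some full turns around one cycle. This proves the first assertion.

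The product of $\kappa$ over $T$ steps is therefore at most 1. So the supremum defining $W_f$ may be restricted to $l<T$, and $W_f^{2q}\le n^\gamma$. A walk of $l$ steps with product greater than 1 has at least $\epsilon l$ bad edges. If the ball around $f$ is a tree, Eq. (4) bounds the expectation of the restricted $W_f^{2q}1_{W_f>1}$ by

$$
\sum_{l\ge1}D^ld^{2ql}d^{-3ql}\le d^{-4}.
$$

Truncate at $n^\gamma$ and apply (Av) and (G1). The average of $W_f^{2q}1_{W_f>1}$ over all edges is then at most $2d^{-4}$.

Every predecessor of a bad edge has $W>1$, and each edge has $D$ predecessors and $D$ successors. So there are at most as many bad edges as edges with $W>1$. Equation (3) follows. ∎

### 3.4 The Jacobian

For a vector $\delta$ on the edges, put

$$
\delta^\sharp_\mu=\max_iW_{\mu\to i}|\delta_{\mu\to i}|,\qquad
\delta^{\rm osc}_\mu=\max_{i,i'}|\delta_{\mu\to i}-\delta_{\mu\to i'}|,\qquad
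\|\delta\|_W=|\delta^\sharp|_q+\Lambda|\delta^{\rm osc}|_q .
$$

By Eq. (3), we have $\|\mathbf 1\|_W,\|\sigma\|_W\le2$ and

$$
n^{-1/q}\|\delta\|_\infty\le\|\delta\|_W\le4\Lambda\|\delta\|_\infty .
$$

For $v\in I$ put $\pi_\mu=e^{-\sigma_\mu v}$ and $\beta(v)=2A/\sinh(2Aw(v)^k)$. Let $\delta_\mu$ be the average of $\delta_{\mu\to i}$ over $i$, and define

$$
\ell_v(\delta)=k\beta(v)w(v)^{k-1}\cdot\frac1m\sum_\mu\sigma_\mu\pi_\mu\delta_\mu .
$$

Then $|\ell_v(\delta)|\le C\|\delta\|_W$. By (G4),

$$
\ell_v(\mathbf 1)=F'(v)+O(1/d),\qquad \ell_v(\sigma/k)=\beta(v)w(v)^k+O(1/d). \tag{5}
$$

**Lemma 5:** Assume (G2)–(G4) and Eq. (3). Let $v\in I$, and suppose that $|u_e-v|\le8\eta$ on all calm edges. Then the Jacobian $\Phi'(u)$ satisfies, for all $\delta$,

$$
\|\Phi'(u)\delta-\ell_v(\delta)\mathbf 1\|_W\le\frac C\Lambda\|\delta\|_W .
$$

(proof) Let $e=\mu\to i$ be good. Calmness, applied to $X_0=v$ and $X_1=\Phi X_0$, gives $\Phi(v\mathbf 1)_e=F(v)+O(\eta)$. By Lemma 1(3), $s=w(v)^k+O(\eta)$ at $v\mathbf 1$, and hence also at $u$. Therefore

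$$
\frac{\partial\Phi_e}{\partial u_{\nu\to j}}=\frac{\beta(v)}d\,\sigma_\nu\prod_{\nu'\in\partial j\setminus\mu}\pi_{\nu'}+O(\eta/d). \tag{6}
$$

Let $\delta^{\max}_\mu$ be the maximum of $\delta^\sharp_\nu$ over the checks $\nu$ that share a variable with $\mu$. Then $|\delta^{\max}|_q\le Cd^{1/q}|\delta^\sharp|_q$.

*Checks in $\mathcal B$.* Use Eqs. (2) and (6) at good edges, and Eq. (2) and Lemma 1(1) at bad edges. This gives

$$
(\Phi'(u)\delta)^\sharp_\mu\le Cd^{1/(2q)}(B\delta^\sharp)_\mu+k\delta^{\max}_\mu/d .
$$

By (G2) and Eq. (3), $|1_{\mathcal B}B\delta^\sharp|_q\le Cd^{-1/q}|\delta^\sharp|_q$. Equation (3) also controls the term $\ell_v(\delta)\mathbf 1$ on $\mathcal B$. So these checks contribute at most $C\Lambda d^{-1/(2q)}\|\delta\|_W$.

*Checks outside $\mathcal B$.* Here all weights equal 1. Define

$$
(\mathsf M\varphi)_\mu=\frac1d\sum_{j\in\partial\mu}\sum_{\nu\in\partial j\setminus\mu}\varphi_\nu\prod_{\nu'\in\partial j\setminus\{\mu,\nu\}}\pi_{\nu'} .
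$$

With $\varphi_\nu=\sigma_\nu\pi_\nu\delta_\nu$, Eq. (6) gives

$$
(\Phi'(u)\delta)_{\mu\to i}=\beta(v)(\mathsf M\varphi)_\mu+O\big(\eta(B\delta^\sharp)_\mu+\delta^{\max}_\mu/d+(B\delta^{\rm osc})_\mu\big).
$$

It also shows that the oscillation of the left side over $i$ is $O(\eta(B\delta^\sharp)_\mu+\delta^{\max}_\mu/d)$. Since $|B\delta^{\rm osc}|_q\le\|\delta\|_W/\Lambda$ and $\bar\pi=w(v)+O(1/d)$, it remains to prove that

$$
|\mathsf M\varphi-k\bar\pi^{k-1}\bar\varphi|_q\le Cd^{-1/(4q)}|\varphi|_q . \tag{7}
$$

Let $|\varphi|_q=1$. Split $\varphi=\varphi'+\varphi''$, where $\varphi'$ keeps the entries of modulus at most $b=d^{1/(4q)}$. For $\varphi'$, property (G3) bounds the error in Eq. (7) by $Cbd^{-1/2}$ in $\ell^1$. The error is at most $Cb$ in $\ell^\infty$, and so at most $Cbd^{-1/(2q)}$ in $\ell^q$. For $\varphi''$ we have $|\varphi''|_1\le1/b$ and $|\mathsf M\varphi''|\le CB|\varphi''|$ pointwise. Hence (G2) bounds its error by $C(1/b+d^{-1/q})$. This proves Eq. (7). ∎

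### 3.5 All Iterations

**Lemma 6:** Typically, in addition to the conclusions of Lemma 4, every $X\in\mathcal F_{T+1}$ has some $Y\in\mathcal F_T$ with $\|X^G-Y^G\|_W\le\rho/2$ and $|\mathbb EX-\mathbb EY|\le\rho$.

(proof) Rounding to $\mathcal F^\circ_{T+1}$ costs $o(\rho)$. So consider the at most $C_dn^{2\gamma}$ members of $\mathcal F^\circ_{T+1}$ and their companions. Put

$$
y_{j,e}=|X^G_{j+1,e}-Y^G_{j,e}|/\theta^{j+1}.
$$

Call $\mu\to i$ *clean* if no non-backtracking walk in $G$ of length at most $4T+8$ that starts with the step from $i$ to $\mu$ revisits a node. By (G1), at most $C_dn^{1/2}$ edges are unclean, and each edge has at most two unclean predecessors.

At a clean edge the messages have the same law as on the tree, so $\|y_{j,e}\|_Q\le1$. By Markov's inequality and (Av), the following hold with probability $1-o(1)$ for all the sequences at once:

* $y_{j,e}\le n^{2/Q}$ for all $j\le T$ and all clean $e$;
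* the average over all edges of $y_{T,e}^{2q}1_{e\text{ clean}}$ is at most 2.

For an arbitrary edge $e$, Lemma 1 now gives

$$
y_{j+1,e}\le C_dn^{2/Q}+\kappa'(e)\max_fy_{j,f},
$$

where $f$ ranges over the unclean predecessors. At a good edge we may take $\kappa'(e)=1$, since $2C/(d\theta)\le1$. At a bad edge we may take $\kappa'(e)=d$, since $k/\theta\le d$. As $y_{0,e}\le C_d$, Lemma 4 yields

$$
y_{T,e}\le C_d(T+1)n^{2/Q}d^{4\epsilon T}\le n^{1/(8q)}.
$$

So the unclean edges add $o(1)$ to the average of $y_{T,e}^{2q}$. By Hölder's inequality and Eq. (3),

$$
\|X^G_{T+1}-Y^G_T\|_W\le4\Lambda(3d)^{1/(2q)}\theta^{T+1}\le\rho/4 .
$$

The bound on the means follows from Lemma 3. ∎

Let $\mathcal E_p$ be the event that (G1)–(G4) and the conclusions of Lemmas 4 and 6 hold. It holds typically. By an *orbit* we now mean a sequence

$$
u^1=v\mathbf 1,\qquad u^{t+1}=\Phi(u^t+\xi\sigma/k),\qquad v\in I,\quad |\xi|\le n^{-1/2}.
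$$

The standard decoder with parameter $L+\xi$ is an orbit with $v=v_*+O(1/d)$. Let $v_t$ be the median entry of $u^t$.

**Theorem 2:** On $\mathcal E_p$, every orbit satisfies, for all $t\ge1$,

$$
v_t\in I,\qquad v_{t+1}=F(v_t)+O(\eta),\qquad \|u^t\|_\infty\le n,\qquad |u^t_e-v_t|\le7\eta\ \text{ on all calm edges}.
$$

(proof) We show that for each $t$ there is $X\in\mathcal F_{\min(t-1,T)}$ with $\|u^t-X^G\|_W\le\rho$. We also show that the means of successive choices of $X$ follow $F$ up to $O(\theta)$.

For $t\le T+1$, take $X_0=v$ and all $h_j=0$. The error is at most $C\Lambda k^Tn^{-1/2}=o(\rho)$.

Suppose that the assertion holds at time $t$ with $X\in\mathcal F_T$. Since $n^{1/q}\rho\to0$, Lemma 5 applies, with $\mathbb EX$ in place of $v$, along the segment from $X^G$ to $u^t+\xi\sigma/k$. Hence

$$
u^{t+1}=\Phi(X^G)+h\mathbf 1+b,\qquad |h|\le C\rho,\qquad \|b\|_W\le C\rho/\Lambda .
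$$

Round $h$ to $h'\in\theta^{T+2}\mathbb Z$. Then $|h'|\le K\theta^{T+1}$, so $X'=\Phi X+h'$ belongs to $\mathcal F_{T+1}$. Moreover $\|u^{t+1}-X'^G\|_W\le\rho/2$. Lemma 6 replaces $X'$ by some $Y\in\mathcal F_T$ at a further cost of $\rho/2$. By Lemma 2, $\mathbb EY=F(\mathbb EX)+O(\theta)$. This completes the induction.

It follows that $|u^t_e-\mathbb EX|\le3\eta$ on calm edges. These include all edges of the checks outside $\mathcal B$, and so form a majority. Hence $|v_t-\mathbb EX|\le3\eta$. Finally, Lemma 1(1) gives $\|X^G\|_\infty\le C_dk^T$. ∎

## 4. Application of Theorem 2

Constants may now depend on $A_0$. We shrink $J$ around $A_0$ as needed, and then take $d$ large.

### 4.1 Comparison of Two Orbits

Take two orbits, possibly shifted in time, with medians $v_t,v_t'$ and with parameters differing by $\xi$. By Theorem 2, Lemma 5 applies at each point of the segment joining them, with the interpolated median as $v$. Integrate along this segment and use Eq. (5). The difference of the orbits can then be written as $a_t\mathbf 1+b_t$, where

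$$
\begin{aligned}
a_{t+1}&=f_ta_t+\beta_t\xi+O\big(\|b_t\|_W+(|a_t|+|\xi|)/d\big),\\
\|b_{t+1}\|_W&\le\frac C\Lambda\big(|a_t|+\|b_t\|_W+|\xi|\big).
\end{aligned} \tag{8}
$$

Here $f_t$ and $\beta_t$ are the means of $F'$ and $\beta w^k$ between $v_t$ and $v_t'$.

**Lemma 7:** Suppose that $F_{A_0}$ has an attracting cycle of period $N$, and fix a compact subset of its basin. On $\mathcal E_p$, suppose that the median of the decoder lies in this subset at some time $t_0\le C\log n$. Then $\|u^t-\tilde u^t\|_\infty\le n^{C'}e^{-ct}$ for an orbit $\tilde u^t$ of $\Phi$ of minimal period $N$.

(proof) By Theorem 2, after boundedly many further steps the median follows the cycle forever, within any prescribed small distance. Compare $u^t$ with $u^{t+N}$, so that $\xi=0$. The product of any $N$ consecutive $|f_t|$ is at most a constant less than one.

For $y_t=\max(|a_t|,\sqrt\Lambda\|b_t\|_W)$, Eq. (8) gives

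$$
y_{t+1}\le(|f_t|+C\Lambda^{-1/2})\,y_t .
$$

So $y_t$ decays geometrically from an initial value at most $C_dn$. Hence $u^{t+N}-u^t$ decays geometrically in the maximum norm, and $u^t$ approaches an orbit of period $N$. This period is minimal, because the $N$ medians lie near distinct points. ∎

### 4.2 Escape from a Repelling Set

Theorem 2 alone does not prevent the decoder from staying near a repelling set of $F$ forever. The next lemma excludes this for almost every $p$.

**Lemma 8:** Let $A_0<A_c$. Let $\Omega\subset I$ be a compact, forward invariant, uniformly expanding set of measure zero for $F_{A_0}$. There is an open set $V\supset\Omega$ with the following property. For almost every $p\in J/d$, the probability that $\mathcal E_p$ holds and that the standard decoder has $v_t\in V$ for all $t\le C\log n$ tends to zero.

(proof) We first find $\tau$ and finitely many open intervals $V_i$ covering $\Omega$ such that

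$$
|(F_{A_0}^\tau)'|\ge M_i\ \text{ on }V_i,\qquad \sum_i1/M_i\le1/4 . \tag{9}
$$

By uniform expansion, each $x\in\Omega$ lies in an interval that $F_{A_0}^\tau$ maps onto a neighborhood of $F_{A_0}^\tau(x)$ of fixed radius. The distortion is bounded independently of $\tau$. A minimal subcover has multiplicity at most two. So $\sum_i1/M_i$ is at most a constant times the measure of a neighborhood of $\Omega$, and this neighborhood shrinks to $\Omega$ as $\tau\to\infty$. This gives Eq. (9). Put $V=\bigcup_iV_i$.

Fix the graph and the noise. Divide the range of $L$ into $O(\sqrt n)$ windows of length at most $n^{-1/2}$. Consider a window containing a parameter $p_0$ for which $\mathcal E_{p_0}$ holds. Then Eq. (8) applies to any two standard decoders with parameters in this window. Let $\xi\ne0$ be the difference of their values of $L$.

Put $\beta_*=\beta(v_*)>0$. By Lemma 1(3), $a_1=(\beta_*+O(1/d))\xi$ and $b_1=0$. For fixed $t$, both medians tend to $v_*$ as $d\to\infty$. Hence Eq. (8) gives

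$$
\frac{a_t}\xi\to\beta_*\frac{1-(-\lambda)^t}{1+\lambda},\qquad \frac{\|b_t\|_W}{|\xi|}\to0 .
$$

Since $\lambda>1$, for any prescribed large $\Theta$ there is a fixed time $t_1$ at which, for large $d$,

$$
|\xi|\le|a_t|/\Theta,\qquad \|b_t\|_W\le|a_t|/\Theta . \tag{10}
$$

Suppose that Eq. (10) holds at time $t$ and that both medians lie in $V_i$. Applying Eq. (8) $\tau$ times gives

$$
a_{t+\tau}=\big(f_t\cdots f_{t+\tau-1}+O(1/\Theta+1/\Lambda)\big)a_t,\qquad \|b_{t+\tau}\|_W=O(|a_t|/\Lambda).
$$

The constants here depend on $\tau$ but not on $\Theta$. By Theorem 2, the product of the $f$'s differs from the mean slope of $F^\tau$ between $v_t$ and $v_t'$ by $O(\eta)$. Take $J$ small, then $\Theta$ large, then $d$ large. We obtain

$$
|a_{t+\tau}|\ge(M_i/2)|a_t|\ge2|a_t|,
$$

and Eq. (10) persists. On the other hand, Eq. (10) implies $|a_t|\le C$, since both orbits are bounded at the checks outside $\mathcal B$.

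Consider the parameters of the window whose medians visit $V_{i_1},\dots,V_{i_s}$ at the times $t_1,t_1+\tau,\dots$. We have shown that they form a set of diameter at most $C\prod_r(2/M_{i_r})$. By Eq. (9), these diameters sum to at most $C2^{-s}$. So for each graph and noise pattern, the set of $p$ for which $\mathcal E_p$ holds and the median stays in $V$ until time $t_1+s\tau$ is covered by intervals of total length $C\sqrt n\,2^{-s}$.

Finally, $\sum_z\max_p\Pr_p(z)\le n+1$, because the patterns of any one weight contribute at most 1. Take $s=\lceil4\log_2n\rceil$. The probability in the lemma is then bounded by a function of $p$ whose integral is $O(n^{-5/2})$. These integrals are summable in $n$, so the probability tends to zero for almost every $p$. ∎

### 4.3 Proof of Theorem 1

(1) The fixed point $v_*$ is attracting, and $v_1=v_*+O(1/d)$. Apply Lemma 7 with $N=1$.

(2) Apply Lemma 8 with $\Omega=\{v_*(A_0)\}$. For small $J$, it gives a time $t\le C\log n$ with $|v_t-v_*|\ge c_0$, where $c_0>0$ is a constant that we may decrease. The map $F$ exchanges the two sides of $v_*$, and $\lambda>1$. So for small $c_0$ there is $\lambda_1>1$ such that

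$$
(v_*-F(v))\operatorname{sgn}(v-v_*)\ge\min(\lambda_1|v-v_*|,\,2c_0)\qquad(v\in I).
$$

By Theorem 2, from time $t$ on the median changes sides at every step and stays at distance at least $c_0$ from $v_*$. All messages at checks outside $\mathcal B$ are within $7\eta$ of the median, and $|\mathcal B|\le m/d$.

(3) Let $\Omega$ be the complement in $I$ of the basin of the attracting cycle. By Proposition 1(2), Lemma 8 applies. So the median enters $I\setminus V$ by time $C\log n$. This is a compact subset of the basin, and Lemma 7 finishes the proof.

(4) The intervals $V_0,V_1$ of (D3) may be taken in $I$. Each median $v_t$ is a continuous function of the initial value $v$, and $v_1=v$. Suppose that $v_{1+s\tau}$ maps a compact interval of initial values onto $V_{\omega_s}$. By Theorem 2 and (D3), $v_{1+(s+1)\tau}$ takes values on both sides of $V_0\cup V_1$ on this interval. It therefore maps a compact subinterval onto $V_{\omega_{s+1}}$. Any point in the intersection of these nested intervals has the required itinerary. ∎

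## 5. Conclusion

For random regular LDPC codes of large check degree on the binary symmetric channel with $p=A/d$, we have reduced all iterations of sum-product decoding to one unimodal map. Apart from the boundary case, a null set of $p$, and instances of probability at most $d^{-g}+o(1)$, the decoder converges exactly when $4kA<e^{4A}-1$. For an open dense set of the remaining $A$, it converges instead to a limit cycle whose period can be read off from the map.

We have not determined the limit of the standard decoder when $F$ has no attracting cycle. In particular, the chaotic orbits of Theorem 1(4) start from specially chosen constant messages. Whether the standard initialization is chaotic for a set of $p$ of positive measure remains open, as does the extension to moderate check degrees.
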